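# Stochastic Complexities of Gaussian Mixtures for Smooth True Distributions: Variational Bayes, True Bayes and Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational stochastic complexity of a Gaussian mixture is well understood when the true distribution has finitely many components of the same form as the model. In density estimation this assumption fails, and the number of components must grow with the sample size. In this paper, we treat a smooth true density learned by components of small variance, their number being selected by the variational free energy. In every dimension we determine the leading terms of the variational stochastic complexity and of the selected number of components. Both are governed by one geometric constant, which in dimensions 1, 2, 8 and 24 is given by the optimal sphere packing density. In dimensions 1, 8 and 24 the estimated means converge locally to the integer, $E_8$ and Leech lattices. In dimension one we also determine the true Bayesian stochastic complexity. The error of the variational approximation is a positive fraction of the whole complexity, even after the usual correction for label switching.

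**Keywords:** Gaussian mixture model, variational Bayesian learning, stochastic complexity, model selection, sphere packing

## 1. Introduction

Gaussian mixtures with narrow components can approximate any smooth density, and this is a main reason for their use. They are also non-regular models, so the classical formula for the marginal likelihood does not apply to them (Watanabe, 2001). In practice the marginal likelihood is often replaced by its variational Bayesian bound (Attias, 1999), and the number of components is chosen by optimizing that bound.

Watanabe and Watanabe (2006) bounded the resulting variational stochastic complexity when the true distribution is a finite mixture contained in the model. They found a transition in the Dirichlet hyperparameter, and they argued that the variational complexity should be close to the Bayesian one. Wang and Yang (2024) obtained matching bounds, and Pham et al. (2026) derived the limit laws of the variational estimator. All these works keep the true and fitted numbers of components fixed.

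Watanabe and Watanabe pointed out that a real distribution need not be a finite mixture. Less is known in that case. Variational posteriors converge at rates that are optimal up to logarithmic factors (Zhang and Gao, 2020). In one dimension, the number of components needed for a given approximation error is known up to constant factors (Ma et al., 2024). Such results cannot measure the accuracy of the variational approximation, because, as we shall see, the variational and Bayesian complexities can differ by a constant factor. Nor do they identify the model that is selected.

In this paper, we derive exact leading terms for a smooth true density. There are three results.

1. In every dimension, we determine the variational stochastic complexity, the selected number of components and their spatial distribution (Theorem 1).
2. In dimensions 1, 8 and 24, we show that the estimated means crystallize, although neither the model nor the prior refers to a lattice (Theorem 3).
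3. In dimension one, we determine the Bayesian stochastic complexity, and hence the leading term of the error of variational Bayes (Theorem 4 and Corollary 5).

The geometric input is due to others. It consists of the linear programming method (Delsarte et al., 1977; Cohn and Elkies, 2003) and its optimal auxiliary functions (Viazovska, 2017; Cohn et al., 2017; OpenAI, 2026). Point configurations with a spectral gap are called stealthy (Torquato et al., 2015), and Cohen et al. (2026) treat the corresponding extremal problem in dimensions 8 and 24. What we add is the proof that variational Bayesian learning from random data solves a weighted form of this problem, and the evaluation of the two complexities.

Sections 2, 3 and 4 introduce the model and the two learning methods. Section 5 states the results and Section 6 proves them, using lemmas proved in the Appendix. Section 7 gives an example, Section 8 discusses the results, and Section 9 concludes.

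## 2. Gaussian Mixture Models

Let $g_\sigma$ be the density of the centered normal distribution on $R^M$ with variance $\sigma^2$ in each coordinate. We study the model
$$p_\theta(x)=\sum_{k=1}^K a_k\,g_\sigma(x-\mu_k),\qquad \theta=\{a_k,\mu_k\}_{k=1}^K ,$$
where $a_k\ge0$ and $\sum_k a_k=1$. Equivalently, $p_\theta=g_\sigma*G$ with $G=\sum_ka_k\delta_{\mu_k}$. The width $\sigma$ is given and may depend on the sample size.

We write $\mathrm{KL}$ for the Kullback information and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Fourier transform is $\hat f(k)=\int f(z)e^{-ik\cdot z}dz$. The volume of a set $I$ is $|I|$, and $p(I)=\int_Ip$.

## 3. Bayesian Learning

Let $X^n=\{x_1,\dots,x_n\}$ be independent samples from a true density $p_0$, and put
$$nH_n(\theta)=\sum_{i=1}^n\log\frac{p_0(x_i)}{p_\theta(x_i)} .$$
With a prior $\varphi$, the normalized Bayesian stochastic complexity of the model with $K$ components is
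$$F_K=-\log\int e^{-nH_n(\theta)}\varphi(\theta)\,d\theta .$$
It differs from the negative log evidence by the empirical entropy, which does not depend on the model. Selecting $K$ by the evidence gives
$$F=\min_{1\le K\le n/\log n}F_K .$$

## 4. Variational Bayesian Learning

Let $Y^n$ denote the component labels of the samples. Variational Bayesian learning approximates the joint posterior by a product $Q(Y^n)r(\theta)$. The normalized variational stochastic complexity is
$$\overline F_K=F_K+\min_{Q,r}\mathrm{KL}\big(Q(Y^n)r(\theta)\,\|\,p(Y^n,\theta|X^n)\big).\tag{1}$$
Optimizing over $Q$ gives (Watanabe and Watanabe, 2006, Lemma 2)
$$\overline F_K=\min_r\Big\{\mathrm{KL}(r\|\varphi)+\sum_{i=1}^n\log\frac{p_0(x_i)}{\sum_k\exp\langle\log (a_kg_\sigma(x_i-\mu_k))\rangle_r}\Big\},\tag{2}$$
where $\langle\cdot\rangle_r$ is the expectation under $r$. We put
$$\overline F=\min_{1\le K\le n/\log n}\overline F_K .$$
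Let $\hat K$ be any minimizer, and let $\overline\theta=\{\overline a_k,\overline\mu_k\}$ be the mean of any optimal $r$ for $K=\hat K$.

## 5. Main Results

Define
$$L=\log(n\sigma^M),\qquad D=\sigma^{-M}L^M,\qquad \ell(x)=\max\{\log(n\sigma^Mp_0(x)),0\}.$$
Thus $\ell(x)$ is essentially the logarithm of the number of samples within one component width of $x$. The letters $c$ and $C$ denote positive constants independent of $n$. Three conditions are assumed.

**(i)** The true density is $p_0=e^{-V}$, where $V$ is continuously differentiable, $\|\nabla V(x)\|\le C(1+\|x\|)$ and $x\cdot\nabla V(x)\ge c\|x\|^2-C$.

**(ii)** Under the prior, the weights follow the symmetric Dirichlet distribution with parameter $\phi_0>0$. Independently, the means are independent with density $g_{1/\sqrt{\xi_0}}$. Both $\phi_0$ and $\xi_0$ are fixed.

**(iii)** As $n\to\infty$, we have $\sigma\to0$ and $L\ge c\log n$. For each fixed $s\ge1$,
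$$\inf_\rho\, n h^2(p_0,g_{s\sigma}*\rho)=o(D),$$
where $\rho$ ranges over all probability measures.

The last requirement says that the bias caused by the component width is negligible. If $p_0$ is a finite Gaussian mixture with arbitrary fixed covariance matrices, then (i) holds and the infimum is eventually zero, however slowly $\sigma\to0$. If $V$ satisfies (i) and has bounded second derivatives, Taylor's formula gives $h^2(p_0,g_t*p_0)=O(t^4)$. Then (iii) holds at the classical bandwidth $\sigma=n^{-1/(M+4)}$.

We call a positive measure $\nu$ on $R^M$ *stealthy* if $\int f\,d\nu=\int f\,dz$ for every Schwartz function $f$ whose Fourier transform is supported in the open unit ball. Let $N(T)$ be the least number of support points that a stealthy measure can have in $(0,T)^M$. Since $N(T)\ge\lfloor T/T'\rfloor^MN(T')$, we can define
$$\kappa_M=\lim_{T\to\infty}\frac{N(T)}{T^M}=\sup_T\frac{N(T)}{T^M}.$$
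Finally, put
$$\lambda(x)=\frac{\sigma}{\sqrt{\ell(x)}},\qquad \Pi(dx)=\kappa_M\sigma^{-M}\ell(x)^{M/2}dx,\qquad K^*=\Pi(R^M),$$
$$u(x)=\phi_0\,(L-\ell(x))+\frac{\xi_0}2\|x\|^2 .$$
The number $K^*$ is of exact order $D$. The integrals in (3) and (4) below are of exact order $DL$.

**Theorem 1 (Main Result)** *Under (i)–(iii), in every dimension $M$,*
$$\overline F=\int\Big\{\frac{M+1}2\,\ell(x)+M\log\frac1\sigma+u(x)\Big\}\Pi(dx)+o_p(DL),\tag{3}$$
*and $\hat K/K^*\to1$ in probability. For every fixed cube $I$, the number of means $\overline\mu_k$ in $\sqrt L\,I$ is $\Pi(\sqrt L\,I)+o_p(D)$.*

Let $\omega_M$ be the volume of the unit ball. Let $\Delta_M$ be the largest density of a lattice sphere packing, and let $\Delta_M^{LP}$ be the Cohn–Elkies upper bound on the packing density.

**Proposition 2** *For every $M$,*
$$\frac{\omega_M}{(4\pi)^M\Delta^{LP}_M}\le\kappa_M\le\frac{\omega_M}{(4\pi)^M\Delta_M}.$$
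*In particular,*
$$\kappa_1=\frac1{2\pi},\qquad\kappa_2=\frac{\sqrt3}{8\pi^2},\qquad\kappa_8=\frac{16}{(4\pi)^8},\qquad\kappa_{24}=\frac1{(4\pi)^{24}} .$$

The value of $\kappa_2$ uses the equality $\Delta_2^{LP}=\Delta_2$ from the preprint of OpenAI (2026). Nothing else depends on that preprint.

Let $\Lambda_1=2\pi Z$ and $\Lambda_8=2\sqrt2\pi E_8$, and let $\Lambda_{24}$ be $4\pi$ times the Leech lattice. Here $E_8$ and the Leech lattice have covolume one.

**Theorem 3** *Assume (i)–(iii) and $M\in\{1,8,24\}$. Draw $x$ from $\Pi/K^*$, independently of the data. Then the counting measure of the points $(\overline\mu_k-x)/\lambda(x)$ approaches the set of counting measures of isometric copies of $\Lambda_M$, in probability for the vague topology. For each fixed $R$, the weights of the components within distance $R\lambda(x)$ of $x$ are equal up to factors $1+o_p(1)$.*

**Theorem 4** *Assume (i)–(iii) and $M=1$, and suppose that $p_0$ is not the prior density $g_{1/\sqrt{\xi_0}}$. Then*
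$$F=\int\Big\{\frac23\,\ell(x)+u(x)\Big\}\Pi(dx)+o_p(DL).\tag{4}$$

When $M=1$, we have $\log\hat K!=K^*\log(1/\sigma)+o_p(DL)$. Subtracting (4) from (3) therefore gives the following.

**Corollary 5** *Under the conditions of Theorem 4,*
$$\overline F-F=\log\hat K!+\frac1{6\pi\sigma}\int\ell(x)^{3/2}dx+o_p(DL).$$
*The second term on the right has the same order as $F$ and does not depend on the hyperparameters.*

## 6. Proofs of the Theorems

We write $\kappa=\kappa_M$. By (i), $c\|x\|^2-C\le V(x)\le C(1+\|x\|^2)$. Fix $B=[-A\sqrt L,A\sqrt L]^M$, with $A$ so large that $\ell=0$ outside $B/2$ and
$$\int_{(B/2)^c}(1+\|x\|^2)p_0\,dx\le n^{-5}.\tag{5}$$
On $2B$, the function $V$ is $C\sqrt L$-Lipschitz and $p_0\ge n^{-C}$. The function $\ell$ is $C\sqrt L$-Lipschitz everywhere, and $\ell\le L+C$. The lower bound on the radial derivative of $V$ gives
$$|\{|V-L|\le\varepsilon L\}|\le C\varepsilon L^{M/2}\qquad(0<\varepsilon\le1/2).\tag{6}$$

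By (iii), we can fix $s=s_n\to\infty$ with $s\le L$ and $s^2\sigma\to0$, and probability measures $\rho=\rho_n$, such that
$$w=g_{s\sigma}*\rho,\qquad q=g_\sigma*w,\qquad nh^2(p_0,q)=o(D).\tag{7}$$
We shall use the standard fact that the Hessian of the logarithm of any mixture of translates of $g_t$ is at least $-t^{-2}$.

We also need two facts on stealthy measures. Testing against translates of a nonnegative band-limited function shows that their masses on unit cubes are uniformly bounded. Hence they form a vaguely compact set. Moreover, uniformly over stealthy $\nu$,
$$\sup_z|\nu*g_t(z)-1|\le e^{-(1-o(1))t^2/2}\qquad(t\to\infty).\tag{8}$$
To see this, split $\hat g_t$ by a smooth cutoff that is supported in the open unit ball and equals one on $\|k\|^2\le1-\delta$. The first part is integrated exactly. The second is the transform of a function bounded by $C_\delta e^{-(1-2\delta)t^2/2}(1+\|z\|)^{-M-1}$. In particular, the support of $\nu$ meets every sufficiently large cube.

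### 6.1 Variational Posterior

By conjugacy, an optimal $r$ has the following form, for some $n_k\ge0$ with $\sum_kn_k=n$. The weights are Dirichlet with parameters $n_k+\phi_0$, so that $\overline a_k=(n_k+\phi_0)/(n+K\phi_0)$. Independently, $\mu_k$ is normal with mean $\overline\mu_k$ and variance $\sigma^2/(n_k+\xi_0\sigma^2)$ in each coordinate. For any $r$ of this form, define
$$P_k=\frac12\log(n_k+\phi_0)-\phi_0\log(K\overline a_k)+\frac M2\log\Big(1+\frac{n_k}{\xi_0\sigma^2}\Big)+\frac{\xi_0}2\|\overline\mu_k\|^2 .$$

### 6.2 Lemmas

The first lemma makes the calculation of Watanabe and Watanabe (2006) uniform in $K$ and $\sigma$.

**Lemma 6** *Let $K\le n/\log n$ and let $n$ be large.*

*(a) An optimal $r$, with mean $\overline\theta$, satisfies $\overline F_K\ge\sum_kP_k+nH_n(\overline\theta)-C(K+L)$.*

*(b) Given any $\theta$, put $b=(M+2)/2$, $n_k=(n-bK)a_k+b$ and $\overline\mu_k=\mu_k$. Then $\overline F_K\le\sum_kP_k+nH_n(\theta)+C(K+L)$.*

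The usual entropy bound for the likelihood ratio has the same order as $\sum_kP_k$. Part (b) of the next lemma shows that the ratio is in fact of smaller order.

**Lemma 7** *With probability tending to one, simultaneously for all $K$ and $\theta$,*
$$\text{(a)}\quad nH_n(\theta)\ge nh^2(p_0,p_\theta)-CDL,\qquad\qquad\text{(b)}\quad nH_n(\theta)\ge-o(DL).$$

Fix any constant $C_0$. We call $\theta$ *accurate* if $K\le C_0DL$ and $nh^2(p_0,p_\theta)\le C_0DL$. The next two lemmas are deterministic, and they hold uniformly over accurate parameters. For $\ell(x)>0$, define the magnified mixing measure
$$G_x=\frac1{\lambda(x)^Mw(x)}\sum_ka_k\,\delta_{(\mu_k-x)/\lambda(x)} .$$

**Lemma 8** *For each accurate $\theta$ there is a set $\Omega\subset\{\ell>0\}$, with $|\{\ell>0\}\setminus\Omega|=o(L^{M/2})$, such that the following holds. Along any sequence of accurate parameters and points $x=x_n\in\Omega$ with $\liminf\ell(x)/L>0$:*

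*(a) At most $L^{M+1}$ means lie within distance $\sigma$ of $x$.*

*(b) $w(x)=p_0(x)e^{o(L)}$, and $w(x+\lambda(x)z)/w(x)\to1$ locally uniformly in $z$.*

*(c) The measures $G_x$ are vaguely precompact, and all their limit points are stealthy.*

Given a sequence $\eta_n$, call component $k$ *typical* if $\ell(\mu_k)\ge2\eta_nL$ and $|\log(na_k)-\ell(\mu_k)|\le\eta_nL$.

**Lemma 9** *There is a sequence $\eta_n\to0$, with $\eta_nL\to\infty$, for which accurate parameters have the following properties.*

*(a) Fix $\varepsilon>0$ and an integer $T$. For large $n$ and every $x\in\Omega$ with $\ell(x)\ge\varepsilon L$, the cube $x+\lambda(x)(0,T)^M$ contains $N(T)$ typical means at mutual distances at least $\lambda(x)/L$.*

*(b) If $f=f_n$ is $C\sqrt L$-Lipschitz on $B$ and $0\le f\le CL$ there, then*
$$\sum_{k\text{ typical}}f(\mu_k)\ge\int f\,d\Pi-o(DL).$$

*(c) If $K\le K^*+o(D)$, then $K=K^*+o(D)$ and all but $o(D)$ components are typical. In this case the sum in (b) equals $\int f\,d\Pi+o(DL)$, even if we only assume $|f|\le CL$ in place of $0\le f\le CL$.*

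To construct accurate parameters, tile $B$ by congruent cubes $I_j$ whose side is of exact order $s^2\sigma\sqrt L$. Let $I_j^+$ be the open concentric cube whose side is longer by the factor $1+s^{-1/2}$. Put
$$\ell_j=\sup_{I_j^+}\ell,\qquad w_j=g_{s\sigma}*(\rho|_{I_j}),\qquad \tau=\frac{\sigma s}{\sqrt{s^2+1}} .$$

**Lemma 10** *Let $\nu_j$ be positive measures on $R^M$ with*
$$\sup_z|\nu_j*g_\tau(z)-1|\le\tfrac12e^{-\ell_j/2},\tag{9}$$
*and let $G=\sum_j(w_j+n^{-3})1_{I_j^+}\nu_j$. Then $G(R^M)=1+o(1)$, and $p=g_\sigma*G/G(R^M)$ satisfies*
$$nh^2(p_0,p)=o(D),\qquad n\,\mathrm{KL}(p_0\|p)=o(DL).$$
*These estimates are uniform in the choice of the $\nu_j$.*

The last lemma is the linear programming argument mentioned in the Introduction, written for weighted points.

**Lemma 11** *Let $\nu$ be a stationary random stealthy measure whose support has on average at most $\kappa'<\infty$ points per unit volume. Then $\kappa'\ge\omega_M/((4\pi)^M\Delta_M^{LP})$. If $M\in\{1,8,24\}$ and equality holds, then almost surely $\kappa'\nu$ is the counting measure of an isometric copy of $\Lambda_M$.*

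### 6.3 Upper and Lower Bounds in Variational Bayesian Learning

**Proof of Theorem 1.** Let $\gamma(x)$ be the integrand in (3). If $K$ is of exact order $D$, then $\log(n/K)=L+o(L)$. In both parts of Lemma 6, a typical component then has $\log n_k=\ell(\overline\mu_k)+o(L)$ and $n_k\to\infty$. Hence
$$P_k=\gamma(\overline\mu_k)+o(L)\qquad\text{for typical }k.\tag{10}$$

*Upper bound.* Put $R_j^2=\ell_j+\eta L$, where $\eta\to0$ slowly. Let $\nu_j$ be a stealthy measure dilated by $\sigma/R_j$ and normalized to have mean density one. Choose it to have as few support points in $I_j^+$ as possible. By (8), condition (9) holds if $\eta\to0$ slowly enough. Lemma 10 then gives a nonrandom accurate parameter $\theta$ with
$$K\le\kappa\sum_j|I_j^+|(R_j/\sigma)^M=K^*+o(D).$$

Apply Lemma 6(b) to this $\theta$. All its means lie in $2B$, so every $P_k$ is $O(L)$. By (10) and Lemma 9(c), $\sum_kP_k=\int\gamma\,d\Pi+o(DL)$. Since $Ee^{-nH_n(\theta)}=1$, the negative part of $nH_n(\theta)$ has mean at most one. Thus
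$$E\max\{nH_n(\theta),0\}\le n\,\mathrm{KL}(p_0\|p_\theta)+1=o(DL).\tag{11}$$
Therefore $\overline F\le\int\gamma\,d\Pi+o_p(DL)$.

*Lower bound.* Take $K=\hat K$ and an optimal $r$. Put $P_k^+=P_k+\phi_0(K\overline a_k-1)$, so that $\sum_kP_k^+=\sum_kP_k$. Let $c_1=\frac12\min\{\phi_0,\frac12\}$. Because $t-1-\log t\ge0$,
$$P_k^+\ge2c_1\{\log(n_k+\phi_0)-\log(K\overline a_k)\}-C\ge2c_1\log(n/K)-C.\tag{12}$$
Here $\log(n/K)\ge\log\log n\to\infty$. Lemmas 6(a) and 7(a), together with the upper bound, therefore give
$$c_1\hat K\log(n/\hat K)+nh^2(p_0,p_{\overline\theta})\le CDL$$
with probability tending to one. Since $K\log(n/K)$ is increasing for $K\le n/e$, we obtain $\hat K\le CD$. Thus $\overline\theta$ is accurate, and Lemma 9(b) with $f=L$ gives $\hat K\ge K^*-o(D)$.

For typical components, use $P_k^+\ge P_k-\phi_0$ and (10). For the others, (12) gives $P_k^+\ge c_1L$. For large $n$ we also have $\gamma\ge c_1L$. Lemmas 6(a), 7(b) and 9(b) now yield
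$$\overline F\ge\sum_{k\text{ typical}}\{\gamma(\overline\mu_k)-c_1L\}+c_1L\hat K-o(DL)\ge\int\gamma\,d\Pi+c_1L(\hat K-K^*)-o(DL).$$
Comparison with the upper bound proves both (3) and $\hat K=K^*+o_p(D)$. The last assertion follows from Lemma 9(c), by approximating the indicator of a cube with Lipschitz functions. ∎

### 6.4 The Constant and the Lattice

**Proof of Proposition 2.** Let $\Lambda$ be a lattice whose reciprocal lattice $\{k:k\cdot\Lambda\subset2\pi Z\}$ is a densest lattice packing with minimal distance one. By Poisson summation, a multiple of the counting measure of $\Lambda$ is stealthy. It has $\omega_M/((4\pi)^M\Delta_M)$ points per unit volume. This proves the upper bound.

Next take a stealthy measure attaining $N(T)$, and recenter it at a uniform point of $(\sqrt T,T-\sqrt T)^M$. As $T\to\infty$, a subsequence converges in law to a stationary stealthy measure. The number of support points in an open set is vaguely lower semicontinuous, so Lemma 11 applies with $\kappa'=\kappa$. This proves the lower bound.

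The two bounds agree for $M=1$ (Cohn and Elkies, 2003), $M=2$ (OpenAI, 2026), $M=8$ (Viazovska, 2017) and $M=24$ (Cohn et al., 2017). ∎

**Proof of Theorem 3.** By the proof of Theorem 1, it suffices to treat a nonrandom sequence of accurate parameters with $K=K^*+o(D)$. Let $Z_x$ be the counting measure in the theorem.

We have $\Pi\{\ell<\varepsilon L\}\le C\sqrt\varepsilon D$ and $\Pi(\Omega^c)=o(D)$. By Lemma 8, $G_x$ therefore approaches the compact set of stealthy measures in probability. We may also restrict $x$ to $\{\ell\ge\sqrt L\}$. There, $\ell$ changes by a factor $1+o(1)$ over distances $O(\lambda)$, and $\lambda$ has Lipschitz constant $o(1)$. This has two consequences.

First, let $O$ be an open cube. For each $k$, the set of $x$ with $(\mu_k-x)/\lambda(x)\in O$ has $\Pi$-measure at most $(\kappa+o(1))|O|$. Since $K/K^*\to1$, we get $EZ_x(O)\le(\kappa+o(1))|O|$.

Second, for fixed $z$, the laws of $x$ and $x+\lambda(x)z$ are $o(1)$ apart in total variation. By Lemma 8(b), $G_{x+\lambda(x)z}$ is the translate of $G_x$ by $-z$, up to a dilation and a scalar factor that both tend to one.

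Hence $(G_x,Z_x)$ is tight. In any limit $(\nu,Z)$, the measure $\nu$ is stationary and stealthy. The measure $Z$ is integer valued, its support contains that of $\nu$, and $EZ(O)\le\kappa|O|$. By Lemma 11, $\kappa\nu$ is the counting measure of a copy of $\Lambda_M$. Then $Z\ge\kappa\nu$ and $EZ(O)\le E\kappa\nu(O)$, so $Z=\kappa\nu$. Each lattice point is therefore the limit of exactly one rescaled mean, whose mass under $G_x$ tends to $1/\kappa$. ∎

### 6.5 Upper and Lower Bounds in Bayesian Learning

**Proof of Theorem 4.** Let $\mathcal J=\int(2\ell/3+u)\,d\Pi$. Represent the Dirichlet weights as $a_k=b_k/\sum_lb_l$, where the variables $K\phi_0b_k$ are independent standard gamma variables with shape $\phi_0$. The pairs $(\log b_k,\mu_k)$ are then independent, and each has density
$$C\,(Kb)^{\phi_0}\exp(-\phi_0Kb-\xi_0\mu^2/2),\tag{13}$$
with $C$ independent of $K$.

*Upper bound.* We apply Lemma 10 to a whole family of measures $\nu_j$. Let $d=|I_j^+|$, let $R_j$ be as in Section 6.3, and put $J=J_j=\lceil dR_j/(2\pi\sigma)\rceil$. Then $J\to\infty$ and $\log J=O(\log L)$. Also $K:=\sum_jJ_j=K^*+o(D)$.

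Identify $I_j^+$ with $(0,2\pi)$. Let $\nu_j$ be periodic, with masses $m_ld/J$ at the angles $t_l$ for $l=1,\dots,J$. Its Fourier coefficients are $c_r=J^{-1}\sum_lm_le^{irt_l}$. Write $m_l=1+\alpha_l$ and $t_l=t_l^0+\beta_l$, where $t_l^0=2\pi(l-\frac12)/J$. Put $\hat\alpha_r=J^{-1}\sum_l\alpha_le^{irt_l^0}$, and define $\hat\beta_r$ likewise. Consider the map of $2J$ real variables
$$(\alpha,\beta)\mapsto(\hat\beta_0,\;c_0-1,\;c_1,\dots,c_{J-1})\in R^2\times \mathbb C^{J-1}.$$

This map sends zero to zero, and the differential of $c_r$ at zero is $\hat\alpha_r+ir\hat\beta_r$. We have $c_{r-J}=\overline{c_{J-r}}$, $\hat\alpha_{r-J}=-\hat\alpha_r$ and $\hat\beta_{r-J}=-\hat\beta_r$. Solving the resulting $2\times2$ systems shows that the differential has an inverse of norm at most $J^C$. Near zero, the first and second derivatives are also at most $J^C$. By the inverse function theorem, the image of the ball of radius $J^{-2}$ contains a ball of radius $J^{-C}$ about zero. The Jacobian is at most $J^{CJ}=e^{o(JL)}$.

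Now impose the conditions
$$|\hat\beta_0|\le e^{-\eta L},\qquad|c_r-1_{\{r=0\}}|\le\exp\Big\{-\Big(1-\frac{r^2}{J^2}\Big)\frac{R_j^2}2-\eta L\Big\}\quad(0\le r<J).$$
If $\eta\to0$ slowly enough, all these values lie in the image ball. The corresponding set of $(\alpha,\beta)$ therefore has volume at least $\exp\{-J(2\ell_j/3+o(L))\}$. Convolution with $g_\tau$ multiplies $c_r$ by at most $\exp\{-(1-s^{-2})r^2R_j^2/(2J^2)\}$, and $|c_r|\le2$ for all $r$. Hence
$$|\nu_j*g_\tau-1|\le CJe^{-(1-s^{-2})R_j^2/2},$$
which implies (9).

Let $(b_k,\mu_k)$ be the masses and positions of the atoms of $G$ in Lemma 10. The change from $(\log m_l,t_l)$ to $(\log b_k,\mu_k)$ has Jacobian $d/2\pi=\sigma e^{o(L)}$ per atom. Each configuration is accurate after normalization, with $b_k\ge n^{-C}$ and $\sum_kb_k=1+o(1)$. By (13) and Lemma 9(c), its prior density is $\exp\{-\int u\,d\Pi+o(DL)\}$. The family thus has prior probability at least $\sigma^Ke^{-\mathcal J-o(DL)}$.

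Take the union of the $K!$ relabelings of this family. A point lies in at most two of the intervals $I_j^+$, and the atoms within an interval are ordered. So no configuration is counted more than $2^K$ times. Since $K!\,2^{-K}\sigma^K=e^{o(DL)}$, the union has prior probability at least $e^{-\mathcal J-o(DL)}$. Restrict the integral defining $F_K$ to this union, and apply Jensen's inequality and (11). This gives $F\le\mathcal J+o_p(DL)$.

*Lower bound.* Let $\mathcal A=\{\theta:nh^2(p_0,p_\theta)\le C_2DL\}$, with $C_2$ large. By Lemma 7, with probability tending to one,
$$e^{-F_K}\le e^{o(DL)}\varphi(\mathcal A)+e^{-2\mathcal J}\qquad\text{for all }K.$$
It suffices to prove $\varphi(\mathcal A)\le e^{-\mathcal J+o(DL)}$ uniformly in $K$.

On $\mathcal A$, the mixing measure converges weakly to $p_0$, uniformly. Some interval has different probabilities under $p_0$ and $g_{1/\sqrt{\xi_0}}$. Chernoff's bound for the mass of that interval gives $\varphi(\mathcal A)\le e^{-cK}$. We may therefore assume $K\le CDL$, so that every $\theta\in\mathcal A$ is accurate. The sum $\sum_kb_k$ is independent of $\theta$, and it lies within $1/n$ of one with probability at least $c/n$. We may impose this event too, at the cost of a factor $Cn$.

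*Step 1: selecting components.* Fix $\varepsilon>0$ and an integer $T$ with $N(T)/(T+1)\ge(1-\varepsilon)\kappa$. Fill $B$ with intervals $I$ of length $d=\sigma\sqrt L/\varepsilon$, separated by gaps of length $2C_3\sigma\sqrt L$. Here $C_3$ is large and independent of $\varepsilon$. Let $I^+$ be $I$ together with half of each adjacent gap. Keep only the intervals with $\ell_I:=\min_I\ell\ge\varepsilon L$, and put $\lambda_I=\sigma/\sqrt{\ell_I}$.

For $\theta\in\mathcal A$, all but $o(1/\sigma)$ of these intervals satisfy
$$n\int_{I^+}(\sqrt{p_\theta}-\sqrt{p_0})^2\le L^3,\qquad|I\setminus\Omega|=o(|I|).\tag{14}$$
In such an interval, averaging over shifts gives a grid of mesh $(T+1)\lambda_I$ of which a fraction $1-o(1)$ of the points lie in $\Omega$. Apply Lemma 9(a) at these points, using only grid cells contained in $I$. With a suitable nonrandom $\zeta_n\to0$, we can select in this way exactly
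$$J=J_I=N(T)\Big\lfloor\frac{(1-\zeta_n)d}{(T+1)\lambda_I}\Big\rfloor$$
typical components. The number $J$ is of exact order $L$.

Identify $I$ with $(0,2\pi)$, and let $t_l$ be the angles of the selected means. Then
$$\sum_{l\ne l'}\log|e^{it_l}-e^{it_{l'}}|\ge-o(J^2)=-o(JL).\tag{15}$$
Indeed, the $O(J)$ pairs in equal or cyclically adjacent grid cells each contribute at least $-C\log L$. The other terms, divided by $J^2$, form a Riemann sum from which a fraction $o(1)$ of the cells is missing. It converges to the mean of $\log|e^{it}-e^{it'}|$, which is zero.

*Step 2: the volume available to them.* Fix the set of intervals used, the labels selected in each, and the values of all unselected components. Let $G_I=\sum_lb_l\delta_{\mu_l}$ be the selected part in $I$. Compare two configurations that satisfy all the preceding requirements. By (14) and the Cauchy–Schwarz inequality, their mixtures differ in $L^1(I^+)$ by at most $e^{\ell_I/2+o(L)}/n$. The Gaussian mass that crosses half a gap is at most $1/n$. Hence
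$$\|g_\sigma*(G_I-G_I')\|_1\le e^{\ell_I/2+o(L)}/n .$$

Put $\Phi_r=\sum_lb_le^{i(r-1/2)t_l}$ for $r=1,\dots,J$. Since $\kappa=1/(2\pi)$, we have $2\pi\sigma J/d\le\sqrt{\ell_I}$. Taking Fourier transforms gives
$$|\Phi_r-\Phi_r'|\le n^{-1}\exp\{(1+r^2/J^2)\ell_I/2+o(L)\}.$$
So $\Phi$ ranges over a subset of $\mathbb C^J$ of volume at most $n^{-2J}\exp\{J(4\ell_I/3+o(L))\}$.

The $\Phi_r$ and their conjugates are $2J$ consecutive trigonometric moments, and these determine a measure with $J$ atoms. The map $(\log b_l,t_l)_l\mapsto\Phi$ is therefore at most $J!$-to-one. Its Jacobian is a confluent Vandermonde determinant, of absolute value
$$2^{-J}\prod_lb_l^2\prod_{l<l'}|e^{it_l}-e^{it_{l'}}|^4\ge n^{-2J}\exp\{J(2\ell_I-o(L))\},$$
by typicality and (15). The selected variables $(\log b_l,\mu_l)_l$ thus lie in a set of volume at most $\sigma^J\exp\{-J(2\ell_I/3-o(L))\}$.

*Step 3: summation.* At a typical component, the density (13) is at most $e^{-u(\mu)+o(L)}$. There are $2^{O(1/\sigma)}=e^{o(DL)}$ choices of intervals. There are at most $K=\sigma^{-1}e^{o(L)}$ choices for each selected label, which cancels the factors $\sigma$. Summing over all choices gives
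$$\varphi(\mathcal A)\le\exp\Big\{-\sum_IJ_I\Big(\frac23\ell_I+\min_Iu\Big)+o(DL)\Big\}\le\exp\{-\mathcal J+C\sqrt\varepsilon DL+o(DL)\}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 7. Example

Let $p_0$ be the standard normal density. Under $\Pi/K^*$, the variable $\|x\|^2/(2L)$ is asymptotically beta distributed with parameters $M/2$ and $M/2+1$. For $M\in\{1,2,8,24\}$, Theorem 1 becomes
$$\hat K\sim\frac1{M!\,\Delta_M}\Big(\frac L{\sqrt8\,\sigma}\Big)^M,\qquad\frac{\overline F}{\hat K}\sim\Big\{\frac{M+2}4+\frac{M(\phi_0+\xi_0)}{2(M+1)}\Big\}L+M\log\frac1\sigma .$$
For $M=1$, $\sigma=n^{-1/5}$ and $\xi_0\neq1$, Theorem 4 then gives
$$\frac{\overline F}{F}\to\frac{4+\phi_0+\xi_0}{2+\phi_0+\xi_0}\qquad\text{in probability.}$$
For small hyperparameters, the variational complexity is almost twice the Bayesian one. Label switching accounts for exactly half of the difference.

## 8. Discussion

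### 8.1 Comparison to Bayesian Learning

When $M=1$, the upper bounds in Theorems 1 and 4 are attained at the same nonrandom $K$, since any member of the family in Section 6.5 can be used in Section 6.3. At that $K$, by (1), the expression in Corollary 5 is the Kullback information from the optimal variational posterior to the true posterior.

The proof shows where this error comes from. Given the labels, the weight and the mean of a component each cost $\ell/2$. Without the labels, the data determine the Fourier mode of frequency $k$ only to relative precision $e^{-(\ell-\sigma^2k^2)/2}$. Averaging over the frequencies gives $\ell/3$ per parameter. The common correction by $\log K!$ (Bishop, 2006) does not remove this difference.

### 8.2 Effect of Hyperparameters

For a fixed redundant model, the leading term has a transition at $\phi_0=(M+1)/2$ and does not involve $\xi_0$ (Watanabe and Watanabe, 2006). Here, with $K$ selected, it is affine in both hyperparameters and has no transition. The selected number of components and their spatial distribution do not depend on the hyperparameters to first order. Neither does the limiting lattice in Theorem 3.

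### 8.3 Number of Components

Matching the $M+1$ parameters of each component to the number of observable Fourier modes would suggest $\omega_M/((2\pi)^M(M+1))$ in place of $\kappa_M$. This is correct for $M=1$. It is too large by a factor of about 7 for $M=8$ and about 1300 for $M=24$, because a lattice cancels many modes at once.

### 8.4 Scope of the Results

The theorems concern global minimizers, and we give no rate for the remainders. Theorem 3 describes all but a vanishing fraction of the components. Most of these lie at distance of order $\sqrt L$ from the origin, so the theorem makes no claim about a fixed bounded region. We have not determined $\kappa_M$ in other dimensions, nor the Bayesian complexity for $M\ge2$.

## 9. Conclusion

We determined the leading term of the variational stochastic complexity of Gaussian mixtures for smooth true densities, together with the model that it selects. The selection reduces to an extremal problem in Fourier analysis, which the optimal sphere packings solve in dimensions 1, 2, 8 and 24. In dimension one we also determined the Bayesian stochastic complexity, and found that the variational approximation exceeds it at leading order.

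## Appendix A.

### Proof of Lemma 6

Let $\Psi$ be the digamma function and $n'=n+K\phi_0$. The Dirichlet part of $\mathrm{KL}(r\|\varphi)$ is
$$\sum_k\{n_k\Psi(n_k+\phi_0)-\log\Gamma(n_k+\phi_0)\}-n\Psi(n')+\log\frac{\Gamma(n')\Gamma(\phi_0)^K}{\Gamma(K\phi_0)} .$$
By Stirling's formula and $0<\log t-\Psi(t)<1/t$, this equals the sum over $k$ of the first two terms of $P_k$, up to $O(K+L)$. The normal part equals the sum of the last two terms, up to $O(K)$.

The denominator in (2) is $\sum_k\overline a_ke^{-e_k}g_\sigma(x_i-\overline\mu_k)$, where
$$e_k=\log\overline a_k-\Psi(n_k+\phi_0)+\Psi(n')+\frac M{2(n_k+\xi_0\sigma^2)} .$$
Jensen's inequality gives $e_k\ge0$, which proves (a). In (b), we have $e_k\le b/n_k$, so
$$\overline a_ke^{-e_k}\ge\frac{n_k-b}{n'}=a_k\frac{n-bK}{n'}.$$
Since $n\log\{n'/(n-bK)\}=O(K)$, (b) follows. ∎

### Proof of Lemma 7

Part (a) follows the usual entropy method (Wong and Shen, 1995; Zhang, 2009).

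Tile $B$ by $O(\sigma^{-M})$ congruent cubes, called cells, with side between $\sigma\sqrt L$ and $2\sigma\sqrt L$. By Fourier inversion, the directional derivatives of order $m$ of any mixture $p=p_\theta$ are at most $\sigma^{-M-m}m^{m/2}$. Its Taylor remainder of order $m$ on a cell is therefore at most $\sigma^{-M}(CL/m)^{m/2}$. Take $m$ to be a large multiple of $L$, round the coefficients, and add a small constant. For each cell we obtain a nonrandom set of at most $\exp(CL^{M+1})$ polynomials of degree $O(L)$, such that every $p$ has a member $\tilde p$ with
$$p\le\tilde p\le p+n^{-2}p_0\quad\text{on the cell.}$$

For a union $U$ of $j\geq1$ cells and a fixed piecewise polynomial $\tilde p\ge0$,
$$E\prod_{x_i\in U}\sqrt{\tilde p(x_i)/p_0(x_i)}\le\exp\Big\{n\int_U(\sqrt{\tilde pp_0}-p_0)\Big\}.$$
There are at most $\exp(CjL^{M+1})$ pairs $(U,\tilde p)$. Apply Markov's inequality and a union bound. With probability tending to one, for all $U$ and $p$,
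$$\sum_{x_i\in U}\log\frac{p(x_i)}{p_0(x_i)}\le n\int_U(p-p_0)-n\int_U(\sqrt p-\sqrt{p_0})^2+CjL^{M+1}.\tag{16}$$
By (5), all samples lie in $B$ with probability tending to one. Taking $U=B$ proves (a).

For (b), part (a) allows us to assume $nh^2(p_0,p)\le CDL$. Fix a small $\varepsilon>0$ and divide $R^M$ into three parts.

Let $U_0$ consist of $B^c$ and the cells on which $\ell$ vanishes. Then $np_0(U_0)\le\sigma^{-M}|B|+1=o(D)$, and each sample in $B$ contributes at most $CL$. The log likelihood ratio over $U_0$ is thus at most $n\int_{U_0}(p-p_0)+o_p(DL)$.

Let $U_1$ consist of the cells on which $\ell\ge\varepsilon L$ and $p\le4p_0$ throughout. The function $f=(\tilde p/p_0-1)1_{U_1}$ satisfies $n\int f^2p_0\le CDL$. It belongs to a nonrandom subspace of $L^2(p_0)$ of dimension $O(D)$, namely the span of the cell indicators and the cellwise polynomials divided by $p_0$. Expanding in an orthonormal basis shows that the squared norm of the empirical process on this subspace has mean $O(D)$. Hence, uniformly in $p$,
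$$\sum_{x_i\in U_1}\log\frac{p(x_i)}{p_0(x_i)}\le\sum_if(x_i)\le n\int_{U_1}(p-p_0)+O_p(D\sqrt L).$$

Let $U_2$ consist of the remaining cells. By (6), at most $C\varepsilon\sigma^{-M}$ of them contain a point with $\ell<\varepsilon L$. Each of the others contains a point $x$ with $\ell(x)\ge\varepsilon L$ and $p(x)>4p_0(x)$. The Hessian of $\log p$ is at least $-\sigma^{-2}$, so $p\ge3p_0$ on a half ball of radius $\sigma/\sqrt L$ about $x$. This half ball contributes at least $ce^{\varepsilon L}L^{-M/2}$ to $nh^2(p_0,p)$. The half balls have bounded overlap, so there are $o(\sigma^{-M})$ such cells. By (16), $U_2$ contributes at most $n\int_{U_2}(p-p_0)+C\varepsilon DL$.

The three integrals of $p-p_0$ sum to zero. Letting $\varepsilon\to0$ slowly proves (b). ∎

### Proof of Lemma 8

Write $p=p_\theta=g_\sigma*G$, and put $t=s\sigma$ and $v=\sqrt s\,\sigma$. We define $\Omega$ by three requirements.

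*First requirement.* The number of means within distance $\sigma$ of $x$ has integral $O(K\sigma^M)=O(L^{M+1})$. So (a) holds outside a set of bounded volume.

*Second requirement.* Let $p_*=e^{\ell-L}=\max\{p_0,e^{-L}\}$. For $p'\in\{p,q\}$, we have $h^2(p_0,p')\le e^{-L+o(L)}$ and
$$|p'-p_0|\le(\sqrt{p'}-\sqrt{p_0})^2+2\sqrt{p_0}\,|\sqrt{p'}-\sqrt{p_0}| .$$
Since $\int p_0/p_*\le|B|+1$, it follows that $\int|p'-p_0|p_*^{-1/2}\le e^{-L/2+o(L)}$. The Lipschitz bound on $\ell$ and $v\to0$ give $g_{2v}*p_*^{-1/2}\le e^{o(L)}p_*^{-1/2}$. By Markov's inequality, outside a set of volume one,
$$(g_{2v}*|p-q|)(x)+|q(x)-p_0(x)|\le p_*(x)\,e^{-\ell(x)/2+o(L)}.\tag{17}$$

If (17) holds and $\ell(x)\ge\varepsilon L$, then $q(x)\sim p_0(x)$. Put $t'^2=t^2+\sigma^2$. Comparison of the kernels gives $w\le2q$ for large $n$, and Jensen's inequality gives
$$(2\pi t'^2)^{M/2}q\le\{(2\pi t^2)^{M/2}w\}^{t^2/t'^2}.$$
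Hence $w(x)=p_0(x)e^{o(L)}$.

*Third requirement.* Let $b(x)=\nabla\log w(x)$. We require $x$ to lie in the contact set
$$\mathcal C=\Big\{x:\ \log w(x+y)\le\log w(x)+b(x)\cdot y+\frac{\|y\|^2}{2v^2}\ \text{ for all }y\Big\}.$$
We bound its volume by the Alexandrov–Bakelman–Pucci argument (Caffarelli and Cabré, 1995). Suppose that $x_0$ satisfies (17) and $\ell(x_0)\ge\varepsilon L$. A maximizer $x$ of $\log w(y)-\|y-x_0\|^2/(2v^2)$ lies in $\mathcal C$ and satisfies $x_0=x-v^2b(x)$. Since $\log(\sup w/w(x_0))\le CL$, we have $\|x-x_0\|\le Cv\sqrt L$, and so $\ell(x)>0$.

On $\mathcal C$, the Hessian of $\log w$ lies between $-t^{-2}$ and $v^{-2}$. The Jacobian of $x\mapsto x-v^2b(x)$ therefore lies in $[0,(1+1/s)^M]$. By the area formula,
$$|\{\ell\ge\varepsilon L\}|-1\le(1+1/s)^M|\mathcal C\cap\{\ell>0\}| .$$
Since $\varepsilon$ is arbitrary, (6) gives $|\{\ell>0\}\setminus\mathcal C|=o(L^{M/2})$.

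*The local limit.* Let $x\in\Omega$ with $\ell=\ell(x)\ge\varepsilon L$, and write $b=b(x)$ and $\lambda=\lambda(x)$. The Hessian lower bound, used between $x$ and $x+t^2b$, gives
$$t^2\|b\|^2\le2\log(\sup w/w(x))\le CL.$$
Thus $\lambda\|b\|\to0$ and $v^2\|b\|^2=o(L)$. Define the window $W(y)=\exp\{-b\cdot y-\|y\|^2/(2v^2)\}$. Then $W(\lambda z)\to1$ locally uniformly, and
$$e^{-\|y\|^2/v^2}\le W(y)\frac{w(x+y)}{w(x)}\le1 .\tag{18}$$
Since $\lambda/v\to0$, this completes (b).

Completing the square shows that $W(y)e^{ik\cdot y}=(g_\sigma*\psi_k)(y)$, where
$$|\psi_k(y)|=\Big(\frac s{s-1}\Big)^{M/2}\exp\Big\{\frac{v^2\|b\|^2}2-\frac{\|y+v^2b\|^2}{2(v^2-\sigma^2)}+\frac{s\,\sigma^2\|k\|^2}{2(s-1)}\Big\}.$$
For $\lambda^2\|k\|^2\le1-\delta$, this is at most $v^Mg_{2v}(y)\,e^{(1-\delta)\ell/2+o(L)}$.

Let $f$ be continuous and integrable, with $\hat f$ supported in $\|k\|^2\le1-\delta$. Expand $f(y/\lambda)$ in plane waves and use $g_\sigma*(G-w)=p-q$. We obtain
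$$\Big|\int f(z)W(\lambda z)\Big\{G_x(dz)-\frac{w(x+\lambda z)}{w(x)}dz\Big\}\Big|\le C_f\Big(\frac v\lambda\Big)^Me^{(1-\delta)\ell/2+o(L)}\frac{(g_{2v}*|p-q|)(x)}{w(x)} .$$
By (17), the right side is at most $e^{-\delta\ell/2+o(L)}$, which tends to zero. By (18) and dominated convergence,
$$\int f(z)W(\lambda z)\,G_x(dz)\to\int f\,dz .\tag{19}$$

Apply (19) to the convolution of $(1+\|z\|)^{-M-1}$ with a nonzero, nonnegative Schwartz function whose spectrum lies in the open unit ball. It follows that the measures $W(\lambda z)G_x(dz)$ have bounded integrals against $(1+\|z\|)^{-M-1}$. They are therefore vaguely precompact, and integrals of Schwartz functions converge along their vaguely convergent subsequences. By (19), every limit is stealthy. Since $W(\lambda z)\to1$ locally uniformly, (c) follows. ∎

### Proof of Lemma 9

Take any sequence of accurate parameters and points $x$ as in (a). Along a subsequence, $G_x$ converges to a stealthy measure. Choose $N(T)$ of its support points in $(0,T)^M$, and disjoint closed balls about them inside this cube. The $G_x$-mass of each ball stays between two positive constants, and each ball contains at most $L^{M+1}$ atoms. Its heaviest atom therefore satisfies
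$$na_k=n\lambda(x)^Mw(x)e^{o(L)}=e^{\ell(\mu_k)+o(L)} .$$
The chosen means are at least $c\lambda(x)$ apart. Since the sequence was arbitrary, the $o(L)$ term is uniform for fixed $\varepsilon$ and $T$. A diagonal choice of $\eta_n$ proves (a).

For (b), let $I\subset B$ be a cube of side $\delta\sqrt L$ with $\ell_I=\min_I\ell\ge\varepsilon L$, and put $\lambda_I=\sigma/\sqrt{\ell_I}$. Integrate (a) over the points of $I\cap\Omega$ at distance more than $T\lambda_I$ from the boundary of $I$. Each mean is counted on a set of volume at most $(T\lambda_I)^M$. Hence $I$ contains at least
$$(1-o(1))\frac{N(T)}{T^M}\,\sigma^{-M}\ell_I^{M/2}|I|$$
typical means. Multiply by $\min_If$ and sum over the cubes of this kind in a tiling of $B$. Letting $T\to\infty$, $\delta\to0$ and $\varepsilon\to0$ proves (b).

For (c), apply (b) to the functions $L$ and $CL\pm f$. ∎

### Proof of Lemma 10

Put $s'=\sqrt{s^2+1}$ and $q_j=g_\sigma*w_j$. The identity
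$$g_\sigma(x-\mu)\,g_{s\sigma}(\mu-y)=g_{s'\sigma}(x-y)\,g_\tau\Big(\mu-\frac{s^2x+y}{s'^2}\Big)$$
and (9) give $|g_\sigma*(w_j\nu_j)-q_j|\le e^{-\ell_j/2}q_j$. Since $h^2$ is subadditive over sums of nonnegative functions,
$$nh^2\Big(\sum_jq_j,\ \sum_jg_\sigma*(w_j\nu_j)\Big)\le n\sum_je^{-\ell_j}\rho(I_j).$$
For large $n$,
$$\tfrac12\rho(I_j)\le q(I_j^+)\le2p_0(I_j^+)+2\int_{I_j^+}(\sqrt q-\sqrt{p_0})^2,$$
and $np_0(I_j^+)\le\sigma^{-M}e^{\ell_j}|I_j^+|$. The preceding bound is therefore at most $C\sigma^{-M}|B|+Cnh^2(p_0,q)=o(D)$. In the same way, (5) and (7) give $n\rho(B^c)=o(D)$.

By (9), $\nu_j$ gives mass at most $C\sigma^M$ to every ball of radius $\sigma$. Restricting each $w_j\nu_j$ to $I_j^+$ thus removes total mass at most $Ce^{-csL}$. The terms $n^{-3}$ add total mass at most $Cn^{-3}|B|$. Hence $nh^2(p_0,g_\sigma*G)=o(D)$, and in particular $G(R^M)\to1$. Normalizing $G$ at most doubles the distance $h$.

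By (9), the terms $n^{-3}$ ensure that $p\ge cn^{-3}$ on $B$. Outside $B$ we have $-\log p(x)\le Cn^2\|x\|^2$, because $G$ is supported in $2B$ and $\sigma\ge1/n$. Now use (5) and the pointwise inequality
$$p_0\log\frac{p_0}p-p_0+p\le C\Big(1+\max\Big\{\log\frac{p_0}p,0\Big\}\Big)(\sqrt{p_0}-\sqrt p)^2 .$$
They give $\mathrm{KL}(p_0\|p)\le CLh^2(p_0,p)+Cn^{-3}$. ∎

### Proof of Lemma 11

Write $\nu=\sum_zm_z\delta_z$. Its mean mass per unit volume is one. Its covariance has a positive spectral measure $\Sigma$ (Daley and Vere-Jones, 2003, Section 8.2). If the spectrum of a Schwartz function lies in the open unit ball, then its integral against $\nu$ has variance zero. Hence $\Sigma$ vanishes on that ball.

Let $f\ge0$ be a radial Schwartz function with $f(0)>0$ and $\hat f\le0$ on $\|k\|\ge1$. Then
$$\hat f(0)\ge\hat f(0)+\int\hat f\,d\Sigma=E\sum_{z\in[0,1)^M}\sum_{z'}m_zm_{z'}f(z-z')\ge f(0)\,E\sum_{z\in[0,1)^M}m_z^2\ge\frac{f(0)}{\kappa'} .\tag{20}$$
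The last step is the Cauchy–Schwarz inequality. By definition, $\Delta_M^{LP}$ is the infimum of $\omega_M\hat f(0)/((4\pi)^Mf(0))$ over such $f$. This proves the first assertion.

For $M=8$ and $M=24$, the infimum is attained by an $f$ that vanishes only where $\|\kappa'^{1/M}z\|^2$ is an even integer, with $\kappa'$ the extremal value. This is Theorem 3 of Viazovska (2017), and Section 4 with Lemmas A.2 and A.3 of Cohn et al. (2017).

For $M=1$, take $f(z)=(2\sin(z/2)/z)^2$. It is a dominated limit of Schwartz functions with spectrum in $(-1,1)$, so $f*\nu=2\pi=\hat f(0)$. The double sum in (20) thus has mean $\hat f(0)$, and the last two inequalities apply. This $f$ vanishes only on $2\pi Z$.

In the extremal case, equality holds throughout. Hence $m_z=1/\kappa'$, and $f(z-z')=0$ for all distinct support points. Rescale by $\kappa'^{1/M}$, so that the support has intensity one. As in Cohn and Elkies (2003, Section 8), its differences generate an even integral lattice, or a subgroup of $Z$ if $M=1$. This lattice has full rank by (8), so its covolume is at least one.

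The coset containing the support is thus a stationary point process of intensity at most one. It must equal the support, and the covolume must be one. This settles $M=1$. It also settles $M=8$, where $E_8$ is the only even unimodular lattice. For $M=24$, stealthiness excludes vectors of squared length two from the dual lattice, which is the lattice itself. This property characterizes the Leech lattice (Conway and Sloane, 1999). ∎
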